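# On Exponential Families with a Prescribed Law for the Maximum Likelihood Estimate

Claude

*Autonomous unpublished manuscript*

Let $K$ be a positive definite matrix, and let $\nu$ be a law on $\mathbb R^d$ such that the interior of the convex hull of its support contains the origin and has probability one. We construct a full exponential family that has, at the parameter value zero, Fisher information $K$ and a maximum likelihood estimate with law exactly $\nu$. For $d\ge2$ we also construct a nonnormal family that has, at that parameter value, information $I$, an exactly $N(0,I)$ estimate, and a likelihood ratio statistic that is not $\chi^2_d$. Thus Geyer's moment generating function condition is not necessary for asymptotic normality of the estimate. It is necessary when the normalized canonical statistic is a sum of independent, uniformly negligible terms and its variance has a nonsingular limit.

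**1. Introduction.** Convexity allows the limit law of an estimate to be read off from the pointwise limit of its objective function. Versions of this principle are due to Haberman (1989), Pollard (1991), Hjort and Pollard (1993), and Geyer (1996). Later extensions include Ferger (2021), on nonunique minimizers, and Brunel (2025), on constraints. This paper asks how much of the principle can be reversed in exponential families.

Consider a sequence of minimal full exponential families with canonical statistics $Y_n$ and a true parameter $\theta_0$ interior to each parameter space. Put $X_n=\delta_n(Y_n-EY_n)$ and $k_n(s)=\log Ee^{s\cdot X_n}$. The rescaled maximum likelihood estimate $T_n=\delta_n^{-1}(\hat\theta_n-\theta_0)$ minimizes

$$g_n(s)=k_n(s)-s\cdot X_n. \tag{1.1}$$

By Theorem 5.1 of Geyer (1996), if $K$ is positive definite and

$$k_n(s)\to\tfrac12\,s\cdot Ks \tag{1.2}$$

on a dense set, then $T_n$ converges in law to $N(0,K^{-1})$. No independence is assumed.

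A converse is plausible. The law of $X_n$ determines the map from $X_n$ to $T_n$, so a nonnormal statistic could have a normal estimate only if its own cumulant function supplied exactly the normalizing transformation. In general, the estimate in a single family solves the likelihood equation and has law $\nu$ when

$$k(s)=\log\int e^{s\cdot\nabla k(t)}\,\nu(dt). \tag{1.3}$$

Our main theorem is that (1.3) can be solved for every $\nu$ of full support, and that the Fisher information $\nabla^2k(0)$ can be prescribed independently of $\nu$. A weaker support condition suffices, and on the line that condition is also necessary. For $d\ge2$, even an exactly normal estimate whose variance is the inverse information does not force a quadratic $k$ or the usual chi-square law. These statements concern one parameter value. Provided $\operatorname{Var}X_n$ has a nonsingular limit, we also give a necessary and sufficient condition for $T_n$ to converge to a given law of full support, and two settings in which this condition reduces to (1.2).

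The classical maximum likelihood characterizations (Teicher, 1961; Duerinckx, Ley and Swan, 2014) prescribe the estimate as a function of the sample. Here only its law is prescribed. The closest analogue known to us is the moment measure problem of Cordero-Erausquin and Klartag (2015), which asks for a convex $\psi$ whose gradient carries $e^{-\psi}dx$ to a given measure. Vesseron, Béthune and Cuturi (2025) treat a conjugate version by a fixed point argument. In (1.3) the potential and the measure are linked by a Laplace transform, and solutions are far from unique. To our knowledge this equation has not been solved before, nor has a nonquadratic solution been given for normal $\nu$.

Section 2 collects three analytic propositions. Section 3 contains the main theorem and the converses, Section 4 treats confidence sets, and Section 5 has examples.

**2. Cumulant Functions.** Call a probability measure $\mu$ on $\mathbb R^d$ a *base law* if its cumulant function $k(s)=\log\int e^{s\cdot x}\mu(dx)$ is finite near zero, its mean is zero, and its variance is nonsingular. It generates the full family

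$$P_s(dx)=e^{s\cdot x-k(s)}\mu(dx),\qquad s\in\operatorname{dom}k,$$

whose Fisher information at zero is the variance of $\mu$.

We say that $\mu$ *realizes* $\nu$ if a random vector $T$ with law $\nu$ lies in the interior of $\operatorname{dom}k$ almost surely and $X=\nabla k(T)$ has law $\mu$. By strict convexity, $T$ is then the unique minimizer of $g(s)=k(s)-s\cdot X$. So $\mu$ realizes $\nu$ exactly when, under $P_0$, the likelihood equation almost surely has a root and this root has law $\nu$. If $\nu$ has full support, then $\operatorname{dom}k=\mathbb R^d$.

The next three propositions are proved in the appendix. The first solves a finite version of (1.3), apart from an arbitrarily small mass.

PROPOSITION 2.1. *Let $t_1,\dots,t_N\in\mathbb R^d$ be distinct, and let $p_1,\dots,p_N>0$ have sum $1-\epsilon<1$. There are points $x_i$ and a possibly degenerate normal law $\mu_*$ such that*

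$$\mu=\sum_i p_i\delta_{x_i}+\epsilon\mu_*$$

*has mean zero and variance $I$, and its cumulant function satisfies $\nabla k(t_i)=x_i$ for all $i$. If $\sum_i p_i\delta_{t_i}$ is invariant under a finite group of orthogonal maps, $\mu$ can be chosen invariant too.*

PROPOSITION 2.2. *Suppose a base law realizes a law with density at least $c_0\exp(-|t|^p)$, for some $c_0,p>0$. Then its cumulant function has at most polynomial growth.*

PROPOSITION 2.3. *There is a base law on $\mathbb R^2$ with variance $I$ that realizes $N(0,I)$ and has the following property. In polar coordinates $s=(r\cos\alpha,r\sin\alpha)$, for $r\ge1$,*

$$s\cdot\nabla k(s)-k(s)=\frac{r^2}2+\frac{c(\alpha)}r-\frac{c(\alpha)^2}{r^2}+w(s), \tag{2.1}$$

*where $c$ is continuous and not identically zero, $w(s)=O(1/r)$, and $\int_{R<|s|<2R}|w(s)|\,ds\to0$ as $R\to\infty$.*

**3. Exact and Asymptotic Laws of the Estimate.** Let each $X_n$ have a base law, and define $g_n$ by (1.1). Every such sequence occurs in the setting of Section 1: take $\theta_0=0$ and $Y_n=X_n/\delta_n$.

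Throughout, $T_n$ is an approximate minimizer. This means that there are constants $\eta_n\downarrow0$ and $r_n\downarrow-\infty$ such that, outside events whose probabilities tend to zero, $g_n(T_n)\le\inf g_n+\eta_n$ if the infimum is finite and $g_n(T_n)\le r_n$ if it is not.

For a law $\nu$, let $\Omega$ be the interior of the convex hull of its support. Our support condition is

$$0\in\Omega\qquad\text{and}\qquad\nu(\Omega)=1. \tag{3.1}$$

The following lemma shows that convergence of the estimates forces exponential moment bounds on a tight sequence of statistics. Local bounds for convex functions on $\Omega$ play a similar role in Cordero-Erausquin and Klartag (2015).

LEMMA 3.1. *Suppose $X_n$ is tight and $T_n$ converges in law to a $\nu$ satisfying (3.1). Every subsequence has a further subsequence along which $(X_n,T_n)$ converges in law to a pair $(X,T)$ with these properties: the cumulant function $k$ of $X$ is finite on $\Omega$, $k_n\to k$ locally uniformly on $\Omega$, all moments of $X_n$ converge to those of $X$, and $X=\nabla k(T)$ almost surely.*

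PROOF. Fix $s\in\Omega$. Choose $\delta>0$ and points $a_1,\dots,a_m$ in the support of $\nu$ whose convex hull contains the ball of radius $2\delta$ about $s$. Since $g_n(0)=0$, we have $g_n(T_n)\le1$ with probability tending to one. By tightness and the portmanteau theorem, there is an $R$ such that each event

$$\{\,|T_n-a_j|<\delta,\ |X_n|\le R,\ g_n(T_n)\le1\,\}$$

has positive probability for large $n$. Hence there are points $a_{nj}$ within $\delta$ of $a_j$ with

$$k_n(a_{nj})\le1+R(|a_j|+\delta).$$

Comparison of support functions shows that their convex hull contains the ball of radius $\delta$ about $s$. Also $k_n\ge0$ by Jensen's inequality. Thus the $k_n$ are eventually uniformly bounded near each point of $\Omega$.

Take a subsequence along which $(X_n,T_n)$ converges in law. For $s\in\Omega$ there is a $\lambda>1$ with $\lambda s\in\Omega$, so $e^{s\cdot X_n}$ is eventually bounded in $L^\lambda$. Therefore $k_n(s)\to k(s)<\infty$, and convexity makes the convergence locally uniform. The moments converge because $0\in\Omega$.

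Since $T\in\Omega$ almost surely, $(g_n(T_n),g_n(s))$ converges in law to $(g(T),g(s))$ for each $s\in\Omega$. With probability tending to one, $g_n(T_n)\le\max(g_n(s)+\eta_n,r_n)$. So $g(T)\le g(s)$ almost surely. Letting $s$ range over a countable dense set shows that $T$ minimizes $g$ on $\Omega$, whence $\nabla k(T)=X$. □

THEOREM 3.2. *If $\nu$ satisfies (3.1) and $K$ is positive definite, then some base law with variance $K$ realizes $\nu$. If $d=2$, $\nu$ is rotation invariant, and $K$ is a multiple of $I$, this base law can be chosen rotation invariant. When $d=1$, every law that can be realized satisfies (3.1).*

PROOF. If the law of $\tilde X$ has variance $I$ and realizes the law of $K^{1/2}T$, then the law of $K^{1/2}\tilde X$ has variance $K$ and realizes the law of $T$. So assume $K=I$.

Choose finitely supported laws $\nu_n\to\nu$, and apply Proposition 2.1 to $(1-1/n)\nu_n=\sum_ip_i\delta_{t_i}$ to obtain $\mu_n$. Let $(X_n,T_n)=(x_i,t_i)$ with probability $p_i$. With the remaining probability $1/n$, draw $X_n$ from $\mu_*$ and put $T_n=0$. Then $X_n$ has law $\mu_n$, and $T_n$ minimizes $g_n$ with probability at least $1-1/n$. The $X_n$ are tight, since they have mean zero and variance $I$, and $T_n$ converges in law to $\nu$. Lemma 3.1 gives a limit law that has mean zero and variance $I$ and realizes $\nu$.

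In the rotation invariant case, take $\nu_n$ and $\mu_n$ invariant under rotation through $2\pi/2^n$. The limit is invariant under a dense set of rotations, hence under all rotations.

Finally, suppose $d=1$ and $\mu$ realizes $\nu$. The function $k'$ is strictly increasing and vanishes at zero, and $X=k'(T)$ is centered and nondegenerate. So $T$ takes both signs, and $0\in\Omega$. If the upper endpoint $b$ of $\Omega$ were an atom of $\nu$, then $b$ would be interior to $\operatorname{dom}k$ and $X\le k'(b)$ almost surely. This is impossible, since $k'(b)$ is the mean of $X$ under the equivalent law $P_b$. The lower endpoint is treated likewise. □

The solutions of (1.3) determine how far (1.2) can be weakened.

THEOREM 3.3. *Suppose $\operatorname{Var}X_n\to K$ with $K$ positive definite, and let $\nu$ have full support. Then $T_n$ converges in law to $\nu$ if and only if every subsequence of $k_n$ has a further subsequence converging pointwise on $\mathbb R^d$ to the cumulant function of a base law that has variance $K$ and realizes $\nu$.*

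PROOF. Necessity is Lemma 3.1. For sufficiency we use Lemma 3.1 and Theorem 3.2 of Geyer (1996). They state that, for random lower semicontinuous convex functions each finite on an open set, convergence of finite-dimensional distributions on a dense set implies convergence in law of approximate minimizers, provided the limit is such a function and almost surely has a unique minimizer.

Along the further subsequence, convergence of moment generating functions gives $X_n\to X$ in law. Hence the finite-dimensional distributions of $g_n$ converge to those of $g$, whose unique minimizer has law $\nu$. □

THEOREM 3.4. *Suppose $\operatorname{Var}X_n\to K$ with $K$ positive definite. Each of the following conditions implies (1.2) for every $s$.*

(a) *$X_n$ is a finite sum of independent vectors $X_{nj}$ with $\max_j\Pr(|X_{nj}|>\epsilon)\to0$ for every $\epsilon>0$, and $T_n$ converges to a law with density at least $c_0\exp(-|t|^p)$ for some $c_0,p>0$.*

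(b) *For some positive definite $\Sigma$, $T_n$ converges in law to $N(s,\Sigma)$ under the parameter $\theta_0+\delta_ns$, both for $s=0$ and for each $s$ in a basis of $\mathbb R^d$.*

PROOF. In either case, take a subsequence and a limit $(X,T)$ as in Lemma 3.1, with $\Omega=\mathbb R^d$. It suffices to show that $k$ is quadratic.

Under (a), $X$ is the limit of the row sums of a null array, so it is infinitely divisible. It is centered and has all exponential moments, so

$$k(s)=\tfrac12s\cdot\Sigma_0s+\int(e^{s\cdot x}-1-s\cdot x)\,\Pi(dx)$$

for a positive semidefinite $\Sigma_0$ and a Lévy measure $\Pi$ (Sato, 1999, Theorems 9.3 and 25.17). The integrand is nonnegative. If $\Pi\ne0$, then $k$ grows at least exponentially along some ray, contrary to Proposition 2.2.

Under (b), the likelihood ratios $e^{s\cdot X_n-k_n(s)}$ are eventually bounded in $L^2$. So for bounded continuous $f$,

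$$E\,f(T_n)e^{s\cdot X_n-k_n(s)}\to E\,f(T)e^{s\cdot\nabla k(T)-k(s)}.$$

For each $s$ in the basis, $t\mapsto e^{s\cdot\nabla k(t)-k(s)}$ is therefore the density of $N(s,\Sigma)$ with respect to $N(0,\Sigma)$. Thus $s\cdot\nabla k(t)$ is affine in $t$ for each such $s$, and $k$ is quadratic. □

Every nonsingular normal law satisfies the density bound in (a), with $p=3$. For these independent arrays, then, (1.2) is necessary and sufficient for a nonsingular normal limit.

**4. Confidence Sets.** The likelihood confidence set

$$A_\gamma=\{s:g(s)\le\inf g+\gamma\}$$

covers the true parameter when $U=-\inf g\le\gamma$. If $X=\nabla k(T)$, then

$$U=T\cdot\nabla k(T)-k(T). \tag{4.1}$$

For a normal base law, $2U$ is $\chi^2_d$. For any base law on the line, the two Chernoff bounds give coverage at least $1-2e^{-\gamma}$. In higher dimensions there is no positive lower bound, even when the estimate is exactly normal.

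THEOREM 4.1. *For $d\ge2$ there are base laws $\mu_\lambda$, $\lambda>0$, with variance $\operatorname{diag}(\lambda,\lambda,1,\dots,1)$, all realizing $N(0,I)$, such that for every $\gamma$ the coverage of $A_\gamma$ tends to zero as $\lambda\to\infty$.*

PROOF. Appending independent standard normal coordinates to $X$ appends the same coordinates to $T$ and increases $U$. So assume $d=2$, and take the rotation invariant law of Theorem 3.2 with variance $\lambda I$. Write $k(s)=\kappa(|s|)$. For $r>0$ and a unit vector $u$,

$$e^{\kappa(r)}=E\cosh(r\,u\cdot X)\ge1+\lambda r^2/2.$$

Thus $\kappa'(r)\ge\kappa(r)/r\to\infty$, and $|X|=\kappa'(|T|)\to\infty$ in probability.

By (4.1), $U=D(|T|)$, where $D(r)$ is the Kullback–Leibler divergence of $P_t$ from $P_0$ for $|t|=r$. Given $|X|$, the direction of $X$ is uniform under $P_0$ and has a von Mises law with concentration $r|X|$ under $P_t$. Let $\Lambda(x)$ be the divergence from the uniform law of the von Mises law with concentration $x$. This function increases to infinity. The chain rule for divergence gives

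$$D(r)\ge E_t\Lambda(r|X|)\ge E_0\Lambda(r|X|).$$

The second inequality holds because the likelihood ratio for $|X|$ is increasing. Hence $D(r)\to\infty$ for each $r>0$, and $U\to\infty$ in probability. □

In that theorem the information is unbounded. Requiring it to equal the inverse variance of the estimate still does not restore the chi-square law.

THEOREM 4.2. *For $d\ge2$ there is a base law with variance $I$ that realizes $N(0,I)$ and for which $2U$ is not $\chi^2_d$. In particular, this base law is not normal.*

PROOF. Appending normal coordinates adds an independent $\chi^2_{d-2}$ variable to $2U$. Its characteristic function has no zeros, so it suffices to treat $d=2$. Take the law of Proposition 2.3, and write $U=|T|^2/2+W(T)$. The function $W$ is bounded and is $O(1/r)$.

Suppose $2U$ has the same law as $|T|^2$. Let $\zeta\ge0$ be smooth, nonzero, and compactly supported in $(1,4)$. Applying the test function $u\mapsto e^u\zeta(2u/R^2)$ gives

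$$\int e^{W(s)}\,\zeta\!\left(\frac{|s|^2+2W(s)}{R^2}\right)ds=\int\zeta\!\left(\frac{|s|^2}{R^2}\right)ds.$$

For large $R$, both integrands vanish outside $R<|s|<2R$. Deleting $2W$ from the argument of $\zeta$ changes the left side by $O(1/R)$. By (2.1),

$$e^W-1=\frac cr-\frac{c^2}{2r^2}+O(|w|)+O(r^{-3}).$$

Consequently

$$R\int_0^{2\pi}c\,d\alpha\int_1^2\zeta(x^2)\,dx-\frac12\int_0^{2\pi}c^2\,d\alpha\int_1^2\zeta(x^2)\,\frac{dx}x\to0.$$

This forces first $\int c=0$ and then $\int c^2=0$, a contradiction. □

**5. Examples.**

*Example 1.* Realize $N(0,1)$ by a base law on the line with variance $2$. This law is not normal, since $N(0,2)$ realizes $N(0,\frac12)$. Using it for every $X_n$ gives $T_n\sim N(0,1)$ for every $n$, while (1.2) fails for every $K$.

Now append $d-1$ independent standard normal coordinates. The estimate is exactly $N(s,I)$ under $P_s$ for every $s$ in the hyperplane $s_1=0$, and a rotation moves this to any hyperplane through the origin. So the $d+1$ parameter values in Theorem 3.4(b) cannot be reduced to $d$.

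*Example 2.* By Theorem 3.2, some family with parameter space $\mathbb R$ has unit information and an exactly Cauchy estimate at zero. By Theorem 3.4(a), the Cauchy law cannot be a limit for the independent arrays considered there.

More generally, every law on $\mathbb R^d$ is a weak limit of laws with full support. Hence every law, including a point mass away from zero, is the limit of $T_n$ for some sequence of families with parameter space $\mathbb R^d$ and $\operatorname{Var}X_n=I$.

*Example 3.* These limits occur with exchangeable binary data. Let $\nu$ have full support on the line, and let the law of $X$ realize it. Let $\tilde X_n$ be the point of $[-n^{1/4},n^{1/4}]$ nearest to $X$. Given $X$, draw $n$ independent spins in $\{-1,1\}$ with mean $n^{-1/4}\tilde X_n$. Tilt the marginal law of the spins by their sum $Y_n$, so that $\theta$ is an external field with true value zero.

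Jensen's inequality and Hoeffding's lemma give

$$e^{s\tilde X_n}\le E\bigl(e^{sn^{-3/4}Y_n}\mid X\bigr)\le e^{s\tilde X_n+s^2/(2\sqrt n)}.$$

With $\delta_n=n^{-3/4}$, dominated convergence gives $k_n\to k$ everywhere. By Theorem 3.3, $n^{3/4}\hat\theta_n$ converges in law to $\nu$.

**6. Discussion.** For arbitrary sequences of exponential families, the limit law of the estimate and the limit of the information place no restrictions on each other. Geyer's condition ties them together. Theorem 3.4 shows that, for a normal limit, independence of negligible summands or normality at $d+1$ affinely independent local parameter values does the same. There is no conflict with the information inequality, since Theorem 3.2 does not control the bias at other parameter values.

Two questions remain open. We have not characterized the laws that can be realized exactly when $d\ge2$ and (3.1) fails. We also do not know whether $N(0,1)$ is the only base law on the line with variance one that realizes $N(0,1)$. The proof of Proposition 2.3 uses an angular perturbation that has no counterpart on the line.

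## APPENDIX

**Proof of Proposition 2.1.** For $x=(x_1,\dots,x_N)\in(\mathbb R^d)^N$, put

$$x_0=-\epsilon^{-1}\sum_{i=1}^Np_ix_i,\qquad H(x)=\sum_{i=1}^Np_ix_ix_i^{\mathsf T}+\epsilon x_0x_0^{\mathsf T}.$$

The set $\mathcal C=\{x:H(x)\preceq I\}$ is nonempty and compact. It is convex because $u\cdot H(x)u$ is convex in $x$ for every $u$. For $x\in\mathcal C$, the law

$$\mu_x=\sum_{i=1}^Np_i\delta_{x_i}+\epsilon\,N\bigl(x_0,\ \epsilon^{-1}(I-H(x))\bigr)$$

has mean zero and variance $I$. Its cumulant function $k_x$ is everywhere finite, and $y_i=\nabla k_x(t_i)$ is continuous in $x$.

Let $S$ be the matrix obtained by applying $\lambda\mapsto\max(1,\lambda)^{-1/2}$ to the eigenvalues of $H(y)$. Since $H(Sy)=SH(y)S\preceq I$, the map $x\mapsto(Sy_1,\dots,Sy_N)$ takes $\mathcal C$ continuously into itself. By Brouwer's theorem it has a fixed point $x$. It remains to show that $S=I$ there.

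Otherwise $H(y)$ has a unit eigenvector $u$ with eigenvalue $\lambda>1$. Then $u\cdot H(x)u=1$, so under the normal component of $\mu_x$ the variable $u\cdot X$ equals the constant $u\cdot x_0$. Choose the sign of $u$ to make this constant nonpositive. Under $\mu_x$ the variable $u\cdot X$ has mean zero and variance one. Hence $M=\max_{i\ge1}u\cdot x_i$ is positive, and $u\cdot X\le M$ almost surely. Each $y_i$ is the mean of a law equivalent to $\mu_x$, so $u\cdot y_i\le M$. But then

$$M=\lambda^{-1/2}\max_{i\ge1}u\cdot y_i<M,$$

a contradiction.

For the last assertion, restrict the map to those $x\in\mathcal C$ for which $t_i\mapsto x_i$ commutes with the group. They form a nonempty compact convex set that the map preserves. □

**Proof of Proposition 2.2.** Let $M(r)=\max_{|s|\le r}k(s)$. For $r\ge1$, choose $s$ with $|s|=2r$ and $k(s)=M(2r)$. On the set

$$\{t:|t-s|\le1,\ \nabla k(s)\cdot(t-s)\ge0\},$$

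which contains half of a unit ball, convexity gives

$$3r|\nabla k(t)|\ge t\cdot\nabla k(t)\ge k(t)\ge M(2r).$$

The density bound, together with Chernoff bounds for the coordinates of $X=\nabla k(T)$, now gives

$$c_1e^{-(3r)^p}\le\Pr\left(|X|\ge\frac{M(2r)}{3r}\right)\le2d\exp\left(M(r)-\frac{M(2r)}{3\sqrt d}\right)$$

for a constant $c_1>0$. Thus $M(2r)\le C(M(r)+r^p)$, and iteration proves the claim. □

**Proof of Proposition 2.3.** Let $Z$ be standard normal in $\mathbb R^2$, and seek $k(s)=|s|^2/2+h(s)$. Shifting the normal density turns (1.3) into

$$h(s)=\log E\exp\{s\cdot\nabla h(s+Z)\}. \tag{A.1}$$

We find an explicit solution of the linearized equation, correct it once, and finish by contraction.

For a function $y(s,z)$, write $\mathcal Q(y)=\log Ee^y-Ey$, with expectations taken at $z=Z$. Adding a function of $s$ to $y$ does not change $\mathcal Q(y)$. So (A.1) is $Lh=Q(h)$, where

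$$Lh(s)=h(s)-s\cdot E\nabla h(s+Z),\qquad Q(h)=\mathcal Q(y_h),$$

and $y_h(s,z)=s\cdot\{\nabla h(s+z)-\nabla h(s)\}$. Differentiating along a segment gives

$$\mathcal Q(y+\tilde y)-\mathcal Q(y)=\int_0^1\Gamma(y+\tau\tilde y,\tilde y)\,d\tau, \tag{A.2}$$

where

$$\Gamma(y,\tilde y)=\frac{E[(e^y-1)\tilde y]-E[e^y-1]\,E\tilde y}{Ee^y}.$$

The construction has a small parameter $\epsilon>0$ and a parameter $b\in[-1,1]$. Constants do not depend on either. Put $\langle s\rangle=(1+|s|^2)^{1/2}$. We repeatedly use $\langle s+z\rangle^{-1}\le\sqrt2\,\langle z\rangle\langle s\rangle^{-1}$.

Write $f=O_j(\delta)$ if $f$ is smooth and $|\partial^\beta f(s)|\le C_\beta\delta\langle s\rangle^{j-|\beta|}$ for every multi-index $\beta$. For a function of $(s,z)$, the same notation means

$$|\partial_s^\beta\partial_z^\gamma y|\le C\delta\langle s\rangle^{j-|\beta|}\langle z\rangle^{C},\qquad C=C_{\beta\gamma}.$$

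Suppose $y=O_{-1}(\epsilon)$ and $|y|\le C\epsilon\langle z\rangle^2$. For small $\epsilon$ we have $Ee^y\ge\frac12$, and $e^y-1$ satisfies the $O_{-1}(\epsilon)$ bounds with $e^{|z|^2/8}$ in place of $\langle z\rangle^C$. For such $y$, Leibniz's rule shows that

$$\tilde y=O_j(\delta)\quad\text{implies}\quad\Gamma(y,\tilde y)=O_{j-1}(\epsilon\delta). \tag{A.3}$$

*Step 1. A solution of $Lh=0$.* Define

$$G(r)=\int_0^r\frac{e^{u^2/2}-1}u\,du,\qquad m(r)=e^{r^2/2-G(r)},\qquad\varphi(x)=\int_0^\infty\frac{1-\cos xr}{r^2}\,m(r)\,dr.$$

The function $m$ is even and Schwartz, with $m(0)=1$ and $m''(0)=\frac12$. Since $(r^{-1}e^{-G})'=-r^{-2}m$, integration by parts gives

$$x\,E\varphi'(x+Z_1)=\int_0^\infty x\sin(xr)\,r^{-1}e^{-G(r)}\,dr=\varphi(x). \tag{A.4}$$

The function $\varphi''(x)=\int_0^\infty\cos(xr)m(r)\,dr$ is even and Schwartz, and $\varphi''(0)>0$. Fourier inversion gives $\int\varphi''=\pi$ and $\int x^2\varphi''=-\pi/2$. By (A.4),

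$$\psi(x)=x\varphi'(x)-\varphi(x)=x\,E\{\varphi'(x)-\varphi'(x+Z_1)\}$$

is also even and Schwartz. Since $\psi'=x\varphi''$, we have $\int\psi=\pi/2$.

With $\omega_\vartheta=(\cos\vartheta,\sin\vartheta)$, put

$$a(\vartheta)=\epsilon(\cos4\vartheta+b),\qquad h_1(s)=\int_0^{2\pi}\varphi(s\cdot\omega_\vartheta)\,a(\vartheta)\,d\vartheta.$$

Then $Lh_1=0$ by (A.4), and $\nabla^2h_1(0)=\pi\varphi''(0)\epsilon b\,I$.

For an even Schwartz function $f$ and a smooth $2\pi$-periodic function $A$, the integral

$$\int_0^{2\pi}f(s\cdot\omega_\vartheta)A(\vartheta)\,d\vartheta=\int_0^{2\pi}f(r\cos\vartheta)A(\alpha+\vartheta)\,d\vartheta$$

equals

$$r^{-1}\{A(\alpha+\pi/2)+A(\alpha-\pi/2)\}\int f+O(r^{-3}).$$

To see this, substitute $x=r\cos\vartheta$ near the two zeros of the cosine and use Taylor's formula. The linear term vanishes because $f$ is even. The operators $r\partial_r$ and $\partial_\alpha$ produce integrals of the same form, so the integral is also $O_{-1}(1)$.

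Apply this to $\nabla^2h_1$ and to $W_1=s\cdot\nabla h_1-h_1$, with $f=\varphi''$ and $f=\psi$ respectively. Both are $O_{-1}(\epsilon)$. Writing $c=\pi a$ and $e=\omega_{\alpha+\pi/2}$, we obtain

$$W_1=\frac{c(\alpha)}r+O(r^{-3}),\qquad\nabla^2h_1=\frac{2c(\alpha)}r\,ee^{\mathsf T}+O(r^{-3}). \tag{A.5}$$

Since $\nabla W_1(s)=\nabla^2h_1(s)s$,

$$y_{h_1}(s,z)=\int_0^1\bigl\{z\cdot\nabla W_1(s+\tau z)-\tau\,z\cdot\nabla^2h_1(s+\tau z)z\bigr\}\,d\tau.$$

Hence $y_{h_1}=O_{-1}(\epsilon)$ and $|y_{h_1}|\le C\epsilon\langle z\rangle^2$. Also $ry_{h_1}\to-c(\alpha)(e\cdot z)^2$ as $r\to\infty$ with $\alpha$ and $z$ fixed. Put $q=Q(h_1)$. Then (A.2), (A.3), and dominated convergence give

$$q=O_{-2}(\epsilon^2),\qquad r^2q\to\tfrac12\operatorname{Var}\{c(\alpha)(e\cdot Z)^2\}=c(\alpha)^2. \tag{A.6}$$

*Step 2. A correction.* Let $\chi$ be smooth and radial, zero for $|s|\le\frac12$ and one for $|s|\ge1$. Put

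$$h_2(s)=\chi(s)\int_1^\infty q(\tau s)\,\tau^{-2}\,d\tau.$$

Then $h_2=O_{-2}(\epsilon^2)$, and

$$h_2-s\cdot\nabla h_2=q,\qquad|s|\ge1. \tag{A.7}$$

From $y_{h_2}=\int_0^1s\cdot\nabla^2h_2(s+\tau z)z\,d\tau$ we get $y_{h_2}=O_{-3}(\epsilon^2)$ and $|y_{h_2}|\le C\epsilon^2\langle z\rangle^2$.

Let $h_0=h_1+h_2$. Its residual $\rho=Q(h_0)-Lh_0$ is

$$\rho=\{Q(h_0)-Q(h_1)\}+\{q-h_2+s\cdot\nabla h_2\}+s\cdot E\{\nabla h_2(s+Z)-\nabla h_2(s)\}.$$

The first term is $O_{-4}(\epsilon^3)$ by (A.2) and (A.3). The second vanishes for $|s|\ge1$ and so is $O_{-4}(\epsilon^2)$. The third is $O_{-4}(\epsilon^2)$ by Taylor's formula, because $EZ=0$. Thus

$$\rho=O_{-4}(\epsilon^2). \tag{A.8}$$

*Step 3. A right inverse of $L$.* Let $\mathcal H$ be the Banach space of real functions on $\mathbb R^2$ that are invariant under a quarter turn and have finite norm

$$\|v\|=\sum_{|\beta|\le4}\|\langle s\rangle^2\partial^\beta v\|_{L^2}.$$

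By (A.8), $\|\rho\|\le C\epsilon^2$. By Sobolev's inequality, each $v\in\mathcal H$ is twice continuously differentiable, with

$$|\partial^\beta v(s)|\le C\|v\|\langle s\rangle^{-2},\qquad|\beta|\le2. \tag{A.9}$$

Writing $v(s)=\int e^{is\cdot\xi}\hat v(\xi)\,d\xi$, an equivalent norm is $\sum_{|\beta|\le2}\|\langle\xi\rangle^4\partial^\beta\hat v\|_{L^2}$. In particular, $\langle\xi\rangle\hat v$ is integrable.

Let $\Psi_\tau$ be the flow of the vector field $V(\xi)=\xi e^{-|\xi|^2/2}$. For $F\in\mathcal H$ and $\tau\ge0$, put

$$F_\tau(s)=\int e^{is\cdot\Psi_\tau(\xi)}\hat F(\xi)\,d\xi.$$

This function is real and invariant under a quarter turn, and differentiation gives

$$\partial_\tau F_\tau(s)=s\cdot E\nabla F_\tau(s+Z). \tag{A.10}$$

Its transform is $\hat F_\tau=(\hat F\circ\Psi_{-\tau})J_\tau$, where

$$J_\tau=\det\nabla\Psi_{-\tau}=\exp\left(-\int_0^\tau(\operatorname{div}V)\circ\Psi_{-\sigma}\,d\sigma\right).$$

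The symmetric matrix $\nabla V$ has eigenvalues $e^{-|\xi|^2/2}$ and $(1-|\xi|^2)e^{-|\xi|^2/2}$. Given $\eta>0$, both exceed $-\eta$ outside a compact annulus that excludes the origin. Every trajectory is radial and spends a uniformly bounded time in that annulus. By Gronwall's inequality, solutions of the linearized backward flow therefore grow by at most $C_\eta e^{\eta\tau}$ over any time interval of length $\tau$.

Higher derivatives of $\Psi_{-\tau}$ solve the same linear equation, with forcing terms that are polynomials in lower derivatives and have bounded coefficients. Since $\eta$ is arbitrary, induction and variation of constants show that each derivative of positive order is $O(e^{\eta\tau})$ for every $\eta>0$, uniformly in $\xi$. The same bound follows for $J_\tau$ and for the derivatives of $\log J_\tau$. Hence, for $|\beta|\le2$,

$$|\partial^\beta\hat F_\tau|\le Ce^{\tau/4}J_\tau^{1/2}\sum_{|\gamma|\le2}|\partial^\gamma\hat F|\circ\Psi_{-\tau}.$$

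Because $|V|\le1$, we have $\langle\Psi_\tau\xi\rangle\le(1+\tau)\langle\xi\rangle$. A change of variables now gives $\|F_\tau\|\le Ce^{\tau/2}\|F\|$. So

$$L^{-1}F=\int_0^\infty e^{-\tau}F_\tau\,d\tau$$

defines a bounded operator on $\mathcal H$. Integrating (A.10) against $e^{-\tau}$ shows that $LL^{-1}F=F$ pointwise.

*Step 4. The contraction.* Let $v,\tilde v\in\mathcal H$ have norm at most $\epsilon$. Use (A.2) to express $Q(h_0+v)-Q(h_0+\tilde v)$ as an average of terms $\Gamma(y,\tilde y)$, with

$$y=y_{h_0}+s\cdot\nabla v_*(s+z),\qquad\tilde y=s\cdot\nabla(v-\tilde v)(s+z),$$

where $v_*$ lies on the segment from $\tilde v$ to $v$. Write each expectation as an integral over $t=s+z$, and differentiate in $s$ with $t$ fixed. No further derivative then falls on $v$ or $\tilde v$, and derivatives of the normal density contribute polynomials in $z$.

By (A.9), $\langle s\rangle|\nabla v_*(t)|\le C\epsilon\langle s\rangle^{-1}\langle z\rangle^2$. So $|y|\le C\epsilon\langle z\rangle^2$ and $Ee^y\ge\frac12$. Moreover, $e^y-1$ and its derivatives of order at most four are bounded by $C\epsilon\langle s\rangle^{-1}e^{|z|^2/8}$, while $\tilde y$ and its derivatives are bounded by $\langle s\rangle|\nabla(v-\tilde v)(t)|$. The powers of $\langle s\rangle$ cancel, leaving

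$$\bigl|\partial^\beta\{Q(h_0+v)-Q(h_0+\tilde v)\}(s)\bigr|\le C\epsilon\,E\bigl[e^{|Z|^2/4}|\nabla(v-\tilde v)(s+Z)|\bigr] \tag{A.11}$$

for $|\beta|\le4$. Multiplying by $\langle s\rangle^2\le2\langle Z\rangle^2\langle s+Z\rangle^2$ and using Minkowski's inequality gives

$$\|Q(h_0+v)-Q(h_0+\tilde v)\|\le C\epsilon\|v-\tilde v\|.$$

For small $\epsilon$, the map

$$\Phi_b(v)=L^{-1}\{\rho+Q(h_0+v)-Q(h_0)\}$$

is therefore a contraction of the ball $\|v\|\le\epsilon$, uniformly in $b$. Its fixed point $v_b$ has norm at most $C\epsilon^2$. For fixed $v$, the expression in braces and its derivatives are pointwise continuous in $b$ and are dominated through (A.8) and (A.11). So $\Phi_b(v)$, and hence $v_b$, is continuous in $b$ as an element of $\mathcal H$.

*Step 5. Choice of $b$.* The function $h=h_0+v_b$ solves (A.1). Thus $k=|s|^2/2+h$ is the cumulant function of $\nabla k(Z)$. Invariance under a quarter turn makes the mean of this vector zero and its variance a multiple of $I$. Since $h_2$ vanishes near zero, Step 1 and (A.9) show that the multiple is

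$$1+\pi\varphi''(0)\epsilon b+O(\epsilon^2).$$

It is continuous in $b$. For small $\epsilon$ it is below one at $b=-1$ and above one at $b=1$. Choose $b$ to make it one. The law of $\nabla k(Z)$ is then a base law with variance $I$ that realizes $N(0,I)$.

Finally, (A.7) gives, for $|s|\ge1$,

$$s\cdot\nabla k-k=r^2/2+W_1-q+(s\cdot\nabla v_b-v_b).$$

The last term is $O(1/r)$ by (A.9), and its product with $\langle s\rangle$ is square integrable. By the Cauchy–Schwarz inequality, the integral of its absolute value over $R<|s|<2R$ tends to zero. By (A.5), (A.6), and dominated convergence, the same is true of $W_1-c/r$ and $q-c^2/r^2$, both of which are $O(r^{-2})$. This proves (2.1), with $c(\alpha)=\pi\epsilon(\cos4\alpha+b)$. □
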